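\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\Rl}{R_{\textup{lin}}}
\newcommand{\topt}{t_{\textup{opt}}}
\newcommand{\bA}{\overline{A}}
\newcommand{\br}{\bar r}
\newcommand{\op}{\textup{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Optimal Early Stopping Beyond Lazy Training:\\ Drifting versus Anchored Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a two-layer network in the mean-field scaling overfits, and when its training should be stopped. Both layers of a network of width $m$ follow gradient flow on $n$ noisy samples of a multi-index model in dimension $d$. The output weights start at a common large constant, and $d\to\infty$ with $m$ and $n/d$ fixed and large. For $m\ge(n/d)^{4/5}$, every Lipschitz target falls into one of two explicit classes. In the first, the network overfits at a time of order $\min\{m,n/d\}$. Apart from a degenerate case, its optimal stopping time is of order $m^{1/(s+2)}\sqrt{n/d}$, for an integer $s$ determined by the activation and the target. In the second, the generalization gap stays $O(\sqrt{d/n})$ on every time horizon independent of $d$, however wide the network is. For the first class, this proves the order of the overfitting time predicted by Montanari and Urbani. Their main example, a teacher with the student's activation, lies in the second class. There we show that the predicted overfitting and feature unlearning do not occur, at any constant initialization scale.
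\end{abstract}

\section{Introduction}

A network with more parameters than samples usually learns the signal first and the label noise later. Early stopping exploits the delay between the two. To use it well, one needs to know how the delay depends on the sizes of the model and the dataset.

\citet{shen} studied this question when the features are frozen and only a linear layer is trained. They found that the answer depends on whether further features carry information about the label or only distract. In the distracting case, with $n\gg d$, their optimal stopping time is of order $\log(n/d)$. They left open the non-lazy setting, where the features and their weights change together. We treat that setting here.

\paragraph{A prediction on the time of overfitting}
\citet{mu} studied two-layer networks of width $m\asymp n/d$ by dynamical mean field theory. They predict that features are learned in time $O(1)$. At a time of order $m$, the output weights should then reach size $\sqrt m$, the network should overfit, and the features should be unlearned. They also prove that overfitting cannot start too early. Proving that it does start is a different matter. One has to show that a non-convex flow keeps making progress on a random landscape, long after it has left the neighborhood where it can be linearized.

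\paragraph{Drifting vs.\ anchored networks}
We show that the prediction holds for one class of targets and fails for the complementary class. Fitting noise requires large output weights. When the neurons are statistically identical, large output weights force each of them to be only weakly aligned with the signal, so the learned function is almost linear.

If the nonlinear part of that function is only a distraction, nothing opposes the growth of the weights. We call this setting \emph{drifting}. For it we prove matching upper and lower bounds on the weights, the generalization gap and the optimal stopping time.

If the nonlinear part is useful, the network would have to give it up long before it gains anything from the noise. That would raise the training loss, which gradient flow cannot do. We call this setting \emph{anchored}.

\paragraph{Generalization of the early-stopped networks}
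In the drifting setting with $md\asymp n$, training for too long increases the test risk by a constant. Optimal stopping brings the risk within order $m^{-s/(s+2)}$ of the best linear predictor. In the anchored setting, early stopping gains at most $O(\sqrt{d/n})$.

\subsection{Related work}

Early stopping is well understood for linear and kernel models \citep{yao,ali,advani,wu,kim,cheng,bz}, and there are guarantees for networks near their initialization \citep{li}. Outside the lazy regime, mean-field theory \citep{mei,cb} and its multi-scale refinements \citep{bmz,gm} describe population dynamics, which have no overfitting. Exact high-dimensional equations for training on a finite sample exist \citep{ccm,mbb}, but their long-time behavior is hard to extract rigorously.

Our model, initialization and order of limits are those of \citet{mu}. So are the symmetric description of the neurons and the idea that overfitting is governed by slow growth of the second layer. \citet{imai} study the two-dimensional population equations for online SGD under a fast--slow ansatz. They give conditions on Hermite coefficients under which the second layer diverges, with scaling laws. Our function $\Lambda$ and the term $t^{1/(s+2)}$ below express the same population effect. The finite-sample part is new: the growth driven by noise, the overfitting and stopping times, and the barrier against overfitting.

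Our Lyapunov function is inspired by the monotonicity of the normalized margin in homogeneous networks \citep{lyu}. Our scale variable is an analogue of the balancedness invariant of \citet{du}.

\subsection{Notation}

We write $\E$ for the expectation over a fresh sample, $\hE$ for the average over the training set, and $\D=\hE-\E$. The corresponding $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. The variable $G$ is standard Gaussian. For tuples $Z=(z_1,\dots,z_m)$ we set $\ip{Z}{Z'}=\frac1m\sum_jz_j\cdot z_j'$, $|Z|^2=\ip ZZ$ and $\bar z=\frac1m\sum_jz_j$. Unless stated otherwise, the constants $c,C>0$ and those in $O$, $\Theta$ and $\asymp$ depend only on the activation $\sigma$, the target $\varphi$ and the noise level $\tau$.

\section{Main results}

\subsection{The model and the two settings}

The training set consists of $n$ independent copies of
\[
x\sim\mathcal N(0,I_d),\qquad y=f^*(x)+\epsilon,\qquad f^*(x)=\varphi(Px).
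\]
Here $P\in\R^{p\times d}$ has orthonormal rows, $\varphi:\R^p\to\R$ is Lipschitz, and $\epsilon\sim\mathcal N(0,\tau^2)$ is independent of $x$, with $\tau>0$. The network is
\[
f_\theta(x)=\frac1m\sum_{j=1}^ma_j\,\sigma(w_j\cdot x),\qquad |w_j|=1,\qquad W=(w_1,\dots,w_m),\qquad m\ge2.
\]
We assume that $\sigma$ and its first three derivatives are bounded and continuous. Its coefficients $\sigma_k$ in the orthonormal Hermite basis are assumed to satisfy $\sigma_0=0$ and $\sigma_1>0$. An example is $\tanh$. Since $\sigma$ is bounded, $\sigma_k\ne0$ for some $k\ge2$.

Let $r=y-f_\theta$. The test risk is $R=\frac12\|r\|^2$ and the training risk is $\hR=\frac12\|r\|_n^2$. With $\Pi_j=I-w_jw_j^\top$, gradient flow on $\hR$ reads
\begin{equation}\label{eq:flow}
\dot a_j=\hE[r\,\sigma(w_j\cdot x)],\qquad \dot w_j=a_j\Pi_j\hE[r\,\sigma'(w_j\cdot x)\,x],
\end{equation}
so that $\frac{d}{dt}\hR=-|\dot\theta|^2$. We start from $a_j(0)=a_0$ and independent uniformly random $w_j(0)$.

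We take $n=\lceil\alpha d\rceil$ and train up to a time $T$. \emph{With high probability} means with probability tending to one as $d\to\infty$, for fixed $m,\alpha,a_0,T$. An optimal early stopping time $\topt$ is any minimizer of $R(t)$ on $[0,T]$.

\begin{remark}
The horizon $T$ may be any function of $m$ and $\alpha$, but it does not grow with $d$. For odd $\sigma$, initial weights $\pm a_0$ with arbitrary fixed signs give the same process, up to the signs of the neurons. Our time is $\alpha/m$ times that of \citet{mu}, a constant factor in their regime.
\end{remark}

Let $b=\E[yx]$, and let $\Rl=\frac12\|y-b\cdot x\|^2$ be the risk of the best linear predictor. For $|\mu|\le1$ define
\begin{equation}\label{eq:Lambda}
g_\mu(x)=\E_G\,\sigma\big(\mu\cdot x+\sqrt{1-|\mu|^2}\,G\big),\qquad
\Lambda(a)=\min_{|\mu|\le1}\tfrac12\|y-ag_\mu\|^2-\Rl .
\end{equation}
Thus $ag_\mu$ is the output of many neurons that share the weight $a$ and the component $\mu$ and are otherwise orthogonal. For large $a$, the function $\Lambda$ is a power series in $1/a$ that does not depend on $d$ (Lemma~\ref{lem:profile}). Either it vanishes identically, and we set $s=\infty$, or
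\[
\Lambda(a)=\lambda a^{-s}+O(a^{-s-1})\qquad\text{with $\lambda\neq0$ and an integer $s\ge1$.}
\]
The pair $(\sigma,\varphi)$ is \emph{drifting} if $s=\infty$ or $\lambda>0$, and \emph{anchored} if $\lambda<0$. Every pair belongs to exactly one class. When $s=\infty$, terms such as $a^{-s-1}$ are read as zero.

\subsection{The drifting setting}

Define
\[
\bA(t)=(a_0^{s+2}+t)^{1/(s+2)}+t/\sqrt\alpha ,
\]
where the first term is read as $a_0$ if $s=\infty$. The first term comes from the population risk, and the second from fitting noise.

\begin{theorem}[Overfitting time in the drifting setting]\label{thm:over}
Let $(\sigma,\varphi)$ be drifting. There are constants $a_*,c_*>0$ such that the following holds. Let $a_0\ge a_*$, let $\alpha$ be large enough in terms of $a_0$, and let $m\ge\alpha^{4/5}$. Set
\[
t_*=c_*\frac{m\alpha}{m+\alpha}\asymp\min\{m,n/d\},
\]
and let $T>t_*$. Then, with high probability:
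\begin{enumerate}
\item[(a)] For all $t\le t_*$ and all $j$, we have $a_j(t)\asymp\bA(t)$ and $|R(t)-\hR(t)|\le C\bA(t)/\sqrt\alpha$. If also $t\ge\sqrt\alpha$, then
\[
R(t)-\hR(t)\asymp\bA(t)/\sqrt\alpha .
\]
\item[(b)] For all $t\in[t_*,T]$,
\[
\hR(t)\le\Rl-c\min\Big\{1,\frac m\alpha\Big\},\qquad R(t)\ge\Rl+c\min\Big\{\frac m\alpha,\frac\alpha m\Big\}.
\]
\end{enumerate}
\end{theorem}

For $\alpha^{3/4}\le t\le t_*$, the generalization gap is simply of order $td/n$. When $m\asymp\alpha$, the output weights first reach a small constant multiple of $\sqrt m$ at a time of order $m$, and from then on the gap is of constant order. In words, {\bf a drifting network overfits on the time scale $\min\{m,n/d\}$, so extra width delays overfitting only until the number of parameters reaches the number of samples.}

\begin{theorem}[Optimal early stopping time in the drifting setting]\label{thm:opt}
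In the setting of Theorem~\ref{thm:over}, suppose that $s<\infty$ and $m\le K\alpha$. Allow the constants and the threshold on $\alpha$ to depend on $K$. With high probability, every optimal early stopping time satisfies
\[
\topt\asymp m^{1/(s+2)}\sqrt{n/d}.
\]
\end{theorem}

Hence {\bf when both layers are trained, the optimal stopping time grows as $\sqrt{n/d}$ and lies far below the overfitting time.} Its increase with $n$ agrees with the trend found by \citet{shen}, but is polynomial rather than logarithmic. The dependence on $m$ refers to the time normalization in \eqref{eq:flow}.

\subsection{The anchored setting}

Our first result here needs no assumption on the class of the target, the width or the initial scale.

\begin{theorem}[A barrier against overfitting]\label{thm:barrier}
For each $\delta>0$ there is a constant $C_\delta$ such that the following holds with high probability for every $\alpha\ge C_\delta$ and every $m$, $a_0$ and $T$. If $R(t_0)\le\Rl-\delta$ at some time $t_0$, then for all $t_0\le t'\le t\le T$,
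\[
\max_j|a_j(t)|\le C_\delta,\qquad|R(t)-\hR(t)|\le\frac{C_\delta}{\sqrt\alpha},\qquad R(t)\le R(t')+\frac{C_\delta}{\sqrt\alpha}.
\]
\end{theorem}

Anchored networks meet this condition in constant time.

\begin{theorem}[Early stopping in the anchored setting]\label{thm:anch}
Suppose that either
\begin{enumerate}
\item[(i)] $(\sigma,\varphi)$ is anchored and $a_0$ exceeds a constant $a_*$, or
\item[(ii)] $p=1$, $\varphi=\sigma$ and $a_0>0$ is arbitrary.
\end{enumerate}
Allow constants to depend on $a_0$. Let $\alpha\ge C$ and $m\ge\alpha^{4/5}$, and let $T$ be arbitrary. With high probability, for all $t\le T$,
\[
\max_j|a_j(t)|\le C,\qquad|R(t)-\hR(t)|\le\frac C{\sqrt\alpha},\qquad R(t)\le\min_{t'\le t}R(t')+\frac C{\sqrt\alpha}.
\]
Moreover, $R(t)\le\Rl-c$ and $\min_j|Pw_j(t)|\ge c$ for $C\le t\le T$. In case (ii), the bound $\Rl-c$ can be replaced by $\tau^2/2+\delta$ for any $\delta>0$, with $C$ depending on $\delta$.
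\end{theorem}

Thus {\bf once a network beats the best linear predictor by a fixed margin, it keeps its features and does not need early stopping.}

For the matched teacher in (ii), \citet{mu} predict that the output weights reach $c\sqrt m$ at a time of order $m$, and that the alignment $|Pw_j|$ falls to order $m^{-1/2}$. Theorem~\ref{thm:anch} shows that, for our activations, neither happens in their limit ($d\to\infty$, then $m\asymp\alpha\to\infty$). This does not contradict their numerical results, which concern finite values of $m$ and $\alpha$ and polynomial activations.

\section{Generalization of the early-stopped networks}

We next describe the test risk along the path.

\begin{proposition}\label{prop:risk}
In the setting of Theorem~\ref{thm:over}, with high probability, for all $t\le t_*$,
\[
c\Big(\bA(t)^{-s}+\frac{\bA(t)^2}{m}\Big)\le R(t)-\Rl\le C\Big(e^{-t}+\bA(t)^{-s}+\frac{\bA(t)^2}{\min\{m,\alpha\}}\Big).
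\]
In the setting of Theorem~\ref{thm:opt}, $R(\topt)-\Rl\asymp m^{-s/(s+2)}$.
\end{proposition}

After time $t_*$, the excess over $\Rl$ is at least of order $md/n$ for $md\le n$. This bound rises to a constant at $md\asymp n$, as on the ascending branch of a double descent curve. At the optimal stopping time, the order of the excess decreases with the width throughout the same range.

The next proposition confirms that the training is not lazy. It also shows that drifting networks do lose their alignment with the signal.

\begin{proposition}\label{prop:feat}
In the setting of Theorem~\ref{thm:over}, with high probability, $|W(t)-W(0)|\ge c$ for all $t\in[\sqrt\alpha,t_*]$. If $b\neq0$, then $|Pw_j(t)|\asymp1/\bA(t)$ on this interval for every $j$.
\end{proposition}

\section{Examples}

The following cases can be read from the series \eqref{eq:Phi} in the appendix.

\paragraph{Random labels}
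If $\varphi=0$, or more generally if $b=0$, then $s=\infty$. The output weights grow as $a_0+t\sqrt{d/n}$. For $md\ge n$, fitting a constant fraction of the label variance takes time $\Theta(n/d)$.

\paragraph{Linear targets}
Let $\varphi\ne0$ be linear, as in the over-informative model of \citet{shen}. Then $\Rl$ is the Bayes risk. The pair is drifting with $s=2k-2$, where $k\ge2$ is the first index with $\sigma_k\ne0$. For $\tanh$, we get $\topt\asymp m^{1/6}\sqrt{n/d}$ and optimal excess risk of order $m^{-2/3}$.

\paragraph{Generic single-index targets}
Let $\sigma=\tanh$, so that $\sigma_2=0$ and $\sigma_3<0$. Let $p=1$, and suppose that the Hermite coefficients of $\varphi$ satisfy $\varphi_1\varphi_3\ne0$. Then $s=2$ and $\lambda=-\sigma_3\varphi_3(\varphi_1/\sigma_1)^3$. If $\varphi_1\varphi_3>0$, then $\topt\asymp m^{1/4}\sqrt{n/d}$. If $\varphi_1\varphi_3<0$, the pair is anchored.

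\section{Conclusion and future work}

For large two-layer networks with equal initial output weights, the sign of one explicit function decides whether early stopping is needed. When it is needed, the optimal stopping time and the overfitting time follow different power laws.

Several questions remain. For $md\gtrsim n$, Theorem~\ref{thm:over} shows that the training risk falls below $\Rl$ by a constant, but not that it tends to zero. The theorem also requires a large constant $a_0$, and it gives orders of magnitude rather than limiting constants. Finally, the barrier relies on the neurons being statistically identical. Unequal initial weights, or times that grow with $d$, may let some neurons keep the signal while others fit the noise. Our results show that some such breaking of symmetry is necessary before an anchored network can overfit.

\appendix

\section{Deferred Proofs}

Throughout, we set
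\[
\eta=\alpha^{-1/2},\qquad\kappa=\frac1m+\frac1\alpha,\qquad B=2\|f^*\|+4 .
\]
We write $V$ for the row space of $P$ and $X\in\R^{n\times d}$ for the input matrix. The symbol $o(1)$ refers to $d\to\infty$. The symbol $o_\alpha(1)$ denotes a bound, independent of $d$, that tends to zero as $\alpha\to\infty$, for fixed $a_0$ and uniformly in $m\ge\alpha^{4/5}$. The standard facts (F1)--(F5) and two uniform deviation bounds are in Appendix~\ref{sec:tech}.

The proof has three parts. We first show that the neurons remain symmetric. We then estimate the risks and the velocity at every symmetric network. Finally, we show that the gain in training risk per unit of output weight reaches order $\eta$ and cannot be lost afterwards.

\subsection{Reduction to symmetric networks}

Let $\mathsf H_k(x)$ be the normalized Hermite tensors. The map $M\mapsto\ip M{\mathsf H_k}$ is an isometry from symmetric $k$-tensors onto the $k$th Hermite subspace of $L^2$, and a contraction on all $k$-tensors. We have
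\[
g_\mu=\sum_k\sigma_k\ip{\mu^{\otimes k}}{\mathsf H_k},\qquad f^*=\sum_k\ip{F_k}{\mathsf H_k}\quad\text{with }F_k\in V^{\otimes k}.
\]
Our assumptions give $\sum_kk^3\sigma_k^2<\infty$. In the variable $\beta=\sigma_1a\mu$,
\begin{equation}\label{eq:Phi}
\Phi(a,\beta):=\tfrac12\|y-ag_\mu\|^2-\Rl
=\tfrac12|\beta-b|^2+\sum_{k\ge2}\Big(\frac{\sigma_k^2|\beta|^{2k}}{2\sigma_1^{2k}a^{2k-2}}-\frac{\sigma_k\ip{F_k}{\beta^{\otimes k}}}{\sigma_1^ka^{k-1}}\Big).
\end{equation}
Below, $\nabla\Phi$ is the gradient in $\beta$ and $\nabla g_\mu$ is the gradient in $\mu$.

\begin{lemma}\label{lem:profile}
For large $|a|$, the minimum in \eqref{eq:Lambda} is attained at a unique $\beta_*(a)$, which lies in $V$. Both $\beta_*$ and $\Lambda$ are analytic in $1/a$, with values $b$ and $0$ at $1/a=0$. For $|\beta|\le2B$ and $\rho=|\beta-\beta_*(a)|$,
\[
0\le\Phi-\Lambda\le\rho^2,\qquad|\nabla\Phi-(\beta-\beta_*)|\le C\rho/|a|,\qquad|\partial_a\Phi-\Lambda'|\le C\rho/a^2 .
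\]
If $|\beta|\ge B$, then $\Phi\ge1$.
\end{lemma}

\begin{proof}
We have $\|f^*-ag_\mu\|\ge|\beta|-\|f^*\|$. So if $|\beta|\ge B$, then $\Phi(a,\beta)\ge\Phi(a,0)+1\ge1$.

On $|\beta|\le2B$, the sum in \eqref{eq:Phi} and its first two derivatives in $\beta$ are $O(1/|a|)$. Its mixed derivative in $a$ and $\beta$ is $O(a^{-2})$. Hence $\Phi$ is strongly convex there, with a unique minimizer, which is interior. The reflection that fixes $V$ preserves $\Phi$, so the minimizer lies in $V$. On $V\cong\R^p$, \eqref{eq:Phi} is a convergent power series in $(1/a,\beta)$ that does not depend on $d$, and the analytic implicit function theorem applies. The inequalities follow from $\nabla\Phi(a,\beta_*)=0$ and $\partial_a\Phi(a,\beta_*)=\Lambda'(a)$.
\end{proof}

Call $\theta$ \emph{symmetric} if all $a_j$ are equal, all $Pw_j$ are equal, and all $w_j\cdot w_l$ with $j\ne l$ are equal.

\begin{lemma}\label{lem:sym}
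Let $\alpha\ge1$. With high probability, each $\theta(t)$ with $t\le T$ is within distance $d^{-1/5}$ of a symmetric network. The values of $R$, $\hR$ and the velocity \eqref{eq:flow} at the two networks differ by $o(1)$, uniformly in $t$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $m,\alpha,a_0,T$. Condition on data with $\|X\|_\op\le3\sqrt n$, $\|y\|_n\le C$ and $\max_i|y_i|\le C\sqrt{\log n}$. Since $\hR$ decreases, the weights $a_j$ and the velocity are bounded by $C$ on $[0,T]$, for every $W(0)$.

For bounded $a_j$, the residual $r$ is $C$-Lipschitz in $\theta$ for the norm $\|\cdot\|_n$, and its entries are $O(\sqrt{\log n})$. So the velocity field is $C\sqrt{\log n}$-Lipschitz. By Gr\"onwall's inequality, $\theta(t)$ is a $d^{o(1)}$-Lipschitz function of $W(0)$.

Apply (F2) on a time grid of mesh $1/d$. With high probability, $a_j(t)$, $Pw_j(t)$ and $w_j(t)\cdot w_l(t)$ are within $Cd^{-0.45}$ of their conditional means for all $t\le T$. The neurons are exchangeable given the data, so these means do not depend on the indices $j\ne l$.

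Stack the rows of $P$ and the vectors $w_j(t)$ into a matrix $M^{1/2}O$, where $M$ is their Gram matrix and $O$ has orthonormal rows. Let $M'$ be the average of $M$ over all permutations of the neurons. Then $\|M-M'\|_\op\le Cd^{-0.45}$, so by (F5) the matrix $M'^{1/2}O$ is within $Cd^{-0.225}$ of $M^{1/2}O$. Its first $p$ rows are orthonormal. An orthogonal map within $Cd^{-0.225}$ of the identity sends them back to the rows of $P$. The images of the other rows, together with the mean of the $a_j$, form the required network. The last claim follows from the Lipschitz bounds.
\end{proof}

For any $\theta$, let $a$ be the mean of the $a_j$, and set
\[
\mu=\bar w,\quad u_j=w_j-\mu,\quad Q=\frac1m\sum_jw_jw_j^\top,\quad\br=y-ag_\mu,\quad S=\frac1m\sum_j\big(\sigma(w_j\cdot x)-g_\mu\big).
\]
Call $Z$ \emph{tangent} if $z_j\perp w_j$ for all $j$. For such $Z$ set
\[
S_Z=\frac1m\sum_j\big(\sigma'(w_j\cdot x)\,z_j\cdot x-z_j\cdot\nabla g_\mu\big).
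\]

Suppose that $\theta$ is symmetric, and let $q=w_1\cdot w_2$. Then each $u_j$ is orthogonal to $\mu$ and to $V$, and $|\mu|^2-q=(1-q)/m$. The Gram matrix of the $u_j$ is $(1-q)(I-\mathbf 1\mathbf 1^\top/m)$, which has norm at most $2$. In particular $\|Q-\mu\mu^\top\|_\op\le2/m$. Moreover $r=\br-aS$, and \eqref{eq:flow} gives, for tangent $Z$,
\begin{equation}\label{eq:vel}
\dot a=\hE[(\br-aS)(g_\mu+S)],\qquad\ip{\dot W}{Z}=a\,\hE[(\br-aS)(\bar z\cdot\nabla g_\mu+S_Z)].
\end{equation}

\begin{lemma}\label{lem:herm}
Let $\theta$ be symmetric and $Z$ tangent. Then
\[
\E[\br S]=\E[\br S_Z]=\E[Sg_\mu]=0,\qquad\E[S\nabla g_\mu]=0,\qquad\|S\|^2\le\frac Cm,\qquad\|S_Z\|^2\le\frac{C|Z|^2}m .
\]
If $|\mu|\le1/10$ and $m\ge200$, then also $\|S\|^2\ge c/m$.
\end{lemma}

\begin{proof}
Let $v_j^k=w_j^{\otimes k}-\mu^{\otimes k}$. Then
\[
S=\sum_k\sigma_k\Big\langle\frac1m\sum_jv_j^k,\mathsf H_k\Big\rangle,\qquad S_Z=\sum_kk\sigma_k\Big\langle\frac1m\sum_jv_j^{k-1}\otimes z_j,\mathsf H_k\Big\rangle .
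\]
The tensor $v_j^k$ is orthogonal to $(V+\R\mu)^{\otimes k}$, which gives the first three identities. The fourth holds because $\ip{v_j^k}{\mu^{\otimes(k-1)}\otimes\nu}=|\mu|^{2k-2}u_j\cdot\nu$ averages to zero over $j$.

The Gram matrix of $(v_j^k)_j$ is $(1-q^k)I-(|\mu|^{2k}-q^k)\mathbf 1\mathbf 1^\top$, and
\[
m\big||\mu|^{2k}-q^k\big|\le2k\max\{|q|,|\mu|^2\}^{k-1}.
\]
So its norm is at most $2+2k$, which gives both upper bounds. Under the last hypothesis, its eigenvalue on $\mathbf 1$ is at least $1/2$ for every $k\ge2$. This gives the lower bound.
\end{proof}

We record two consequences. Lemma~\ref{lem:herm} gives, for symmetric $\theta$,
\begin{equation}\label{eq:Rlow}
R=\tfrac12\|\br\|^2+\tfrac12a^2\|S\|^2\ge\Rl+\Lambda(a).
\end{equation}
Expanding $r^2$ and applying Lemma~\ref{lem:dev} to each term gives, for large $\alpha$ and all $\theta$,
\begin{equation}\label{eq:gap}
|R-\hR|\le C\big(1+\max_j|a_j|\big)^2\eta .
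\end{equation}

\subsection{Estimates at a symmetric network}

In this subsection and the next, $\alpha$ is large and $m\ge\alpha^{4/5}$. Thus $\eta^2\le\kappa\le2\eta^{8/5}$.

Call a symmetric $\theta$ \emph{regular} if $|\beta|\le2B$ and $a$ exceeds a large constant. Then $|\mu|\le C/a$ and $\|Q\|_\op\le1/50$. Define
\[
A=\sqrt{a^2+\log(1-|\mu|^2)},\qquad\Gamma=\hE[\br S],\qquad J=\frac{\Rl+\Lambda(A)-\hR}{A}.
\]
Here $A=a+O(a^{-3})$ is the scale of the second layer, $\Gamma$ is the correlation of the neurons with the noise, and $J$ is our Lyapunov function. Errors are measured by
\[
\omega(A)=\eta A^{-1/3}+\eta^{1.3}+\kappa A .
\]
Dots denote derivatives along the velocity field \eqref{eq:flow}.

\begin{lemma}\label{lem:static}
With high probability, the following hold for all regular $\theta$ and tangent $Z$. We have $|\Gamma|\le C\eta$, $\|S\|_n^2\le C\kappa$ and $|\D[\br S_Z]|\le C\eta|Z|$. With $\zeta=\hE[r\nabla g_\mu]$,
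\begin{gather}
R=\Rl+\Phi+\Theta(a^2/m),\qquad\hR=\Rl+\Phi-a\Gamma+\tfrac12a^2\|S\|_n^2+O(\eta),\label{eq:risks}\\
\ip{\dot W}Z=a\big(\bar z\cdot\zeta+\D[\br S_Z]+O(a\eta^{1.3}|Z|)\big),\label{eq:Wdot}\\
\dot A=-\Lambda'(A)+\Gamma+O\big(\rho A^{-2}+A^{-s-5}+\omega(A)\big),\label{eq:Adot}\\
J=\Gamma+O\big(\rho^2A^{-1}+A^{-s-5}+\omega(A)\big),\label{eq:J}\\
\rho\dot\rho\le-cA^2\rho\,\big(\rho-C(A\eta+A^{-s-4})\big).\label{eq:rhodot}
\end{gather}
If $\bar z=0$ and $|Z|\le1$, then
\begin{equation}\label{eq:speed}
|\dot\theta|^2\ge(1-CA^{-4})\dot A^2+\ip{\dot W}Z^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The functions involved.} Write $g_\mu=\bar\sigma(\mu\cdot x)$, where $\bar\sigma(t)=\E_G\sigma(t+\sqrt{1-|\mu|^2}\,G)$ has three bounded derivatives. Gaussian integration by parts gives
\[
z\cdot\nabla g_\mu=\bar\sigma'(\mu\cdot x)\,z\cdot x-\bar\sigma''(\mu\cdot x)\,z\cdot\mu .
\]
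Also, $ag_\mu$ is a centered $C$-Lipschitz function of $\beta\cdot x$. Let $N=a(g_\mu-\mu\cdot\nabla g_\mu)$. Its Hermite expansion starts at degree two, so $\|N\|\le Ca|\mu|^2\le C/a$.

It follows that any product of two of the functions
\[
\br,\quad ag_\mu,\quad g_\mu,\quad N,\quad\sigma(w\cdot x),\quad\sigma'(w\cdot x)\,z\cdot x,\quad z\cdot\nabla g_\mu\qquad(|w|=1,\ |z|\le2)
\]
lies in the class $\mathcal F_L$ of Lemma~\ref{lem:dev}, with a constant $L$ that does not depend on $a$. We apply that lemma to each summand of $S$ and $S_Z$, and take the population values from Lemma~\ref{lem:herm}. This gives the bounds on $\Gamma$ and $\D[\br S_Z]$, and also
\[
|\hE[SN]|\le C(\eta a^{-1/3}+\eta^{3/2}),\qquad\|S_Z\|_n^2\le C(m^{-1}+\eta)|Z|^2\le C\eta|Z|^2 .
\]
In the first bound we used that the summands of $S$ are bounded. Lemma~\ref{lem:fluct} gives $\|S\|_n^2\le C\kappa$. By Cauchy--Schwarz,
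\begin{equation}\label{eq:SSZ}
|\hE[SS_Z]|\le C\sqrt{\kappa\eta}\,|Z|\le C\eta^{1.3}|Z| .
\end{equation}

Expanding $(\br-aS)^2$ now gives \eqref{eq:risks}. Equations \eqref{eq:vel} and \eqref{eq:SSZ} give \eqref{eq:Wdot}. Equation \eqref{eq:J} follows from \eqref{eq:risks}, because $\Phi-\Lambda(A)=O(\rho^2+A^{-s-4})$.

\emph{The scale.} Let $z_j^*=-\Pi_j\mu/(1-|\mu|^2)$. This tuple is tangent, has mean $-\mu$, and satisfies $|Z^*|\le C/a$. By \eqref{eq:vel},
\[
A\dot A=a\dot a+\ip{\dot W}{Z^*}=\hE\big[(\br-aS)(N+aS+aS_{Z^*})\big].
\]
The derivative of $ag_\mu$ in $a$ at fixed $\beta$ is $N/a$. Hence $\hE[\br N]=-a\partial_a\Phi+O(\eta)$. The term $a\hE[\br S]$ equals $a\Gamma$. By the bounds above, each of the other four terms is $O(a\,\omega(A))$. Divide by $A$, and use Lemma~\ref{lem:profile} and $A=a+O(a^{-3})$, to obtain \eqref{eq:Adot}.

The direction $(a\mathbf 1,Z^*)$ has squared norm $A^2(1+O(A^{-4}))$, and its inner product with $\dot\theta$ is $A\dot A$. It is orthogonal to $(0,Z)$ when $Z$ is tangent and $\bar z=0$. Bessel's inequality gives \eqref{eq:speed}.

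\emph{The linear part.} We have $\E[\br\nabla g_\mu]=-\sigma_1\nabla\Phi$, so $\zeta=-\sigma_1\nabla\Phi+O(a\eta)$. Apply \eqref{eq:Wdot} with $z_j=\Pi_j\nu$ for unit vectors $\nu$. This gives
\begin{equation}\label{eq:mudot}
\dot\mu=a(I-Q)\zeta+O(a\eta+a^2\eta^{1.3}).
\end{equation}
Next, $\E[\br g_\mu]=-\partial_a\Phi-\beta\cdot\nabla\Phi/a$, so \eqref{eq:vel} gives $|\dot a|\le C(a^{-s-1}+\rho/a+\eta+a\kappa)$. Since $|\mu|+|\beta_*'|\le C/a$,
\[
\tfrac{d}{dt}(\beta-\beta_*)=-\sigma_1^2a^2(I-Q)\nabla\Phi+O\big(a^3\eta+a^{-s-2}+\rho a^{-2}\big).
\]
Taking the inner product with $\beta-\beta_*$ and using Lemma~\ref{lem:profile} gives \eqref{eq:rhodot}.
\end{proof}

The next lemma describes the neighborhood of the initialization. Let $U=(u_1,\dots,u_m)$ and $\widehat U=U/|U|$, and set
\[
\Delta=|W-W(0)|+\rho+1/a+\sqrt\eta .
\]

\begin{lemma}\label{lem:init}
There is a constant $\delta_0>0$ such that, with high probability, every regular $\theta$ satisfies the following.
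\begin{enumerate}
\item[(i)] $|\Gamma|\le C\eta\Delta^{1/9}$.
\item[(ii)] If $a\le\eta^{-2/7}$ and $\Delta\le\delta_0$, there is a tangent $Z$ with $\bar z=0$, $|Z|\le1$ and $\ip{\dot W}Z\ge ca\eta$.
\item[(iii)] If $a\le\eta^{-2/7}$, then $|\frac d{dt}\widehat U|\le C(|\dot\theta|/\sqrt m+a\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w_j^0=w_j(0)$, $\xi=y-b\cdot x$ and $\Delta_j=\Delta+|w_j-w_j^0|$. The Hermite expansions give
\[
\|\br-\xi\|\le C\Delta,\qquad\|g_\mu\|\le C\Delta,\qquad\|z\cdot\nabla g_\mu-\sigma_1z\cdot x\|\le C\Delta|z| .
\]
We will compare two products whose corresponding factors differ by $O(\Delta_j)$ in $L^2$. All factors are bounded in $L^8$, so they differ by $O(\Delta_j^{1/3})$ in $L^4$. The products then differ by $O(\Delta_j^{1/3})$ in $L^2$. By Lemma~\ref{lem:dev}, with a larger constant $L$, their images under $\D$ differ by $O(\eta\Delta_j^{1/9})$. By concavity, the average of this error over $j$ is $O(\eta\Delta^{1/9})$.

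(i) $\Gamma$ is the average of $\D[\br(\sigma(w_j\cdot x)-g_\mu)]$. Compare each term with $\D[\xi\sigma(w_j^0\cdot x)]$. The latter is $o(1)$, because $W(0)$ is independent of the data.

(ii) Let $\chi_j=\xi\,(\sigma'(w_j^0\cdot x)-\sigma_1)$ and $\gamma_j=\D[\chi_jx]\in\R^d$. Let $V_0$ be the span of $V$ and all the $w_l^0$. It has dimension $p+m$, so the projection of $\gamma_j$ on $V_0$ is $o(1)$ by Chebyshev's inequality.

Condition on $W(0)$, the noise, and the projections of the inputs on $V_0$. The remaining $d-p-m$ coordinates of $(\gamma_j)_{j\le m}$ are then independent centered Gaussian vectors with covariance $(\hE[\chi_j\chi_l]/n)_{j,l}$. The $w_j^0$ are asymptotically orthogonal to each other and to $V$, and $\E\sigma'(G)=\sigma_1$. Therefore
\[
\gamma_j\cdot\gamma_l=c_0^2\eta^2\mathbf 1\{j=l\}+o(1),\qquad c_0^2=\|\xi\|^2\operatorname{Var}\sigma'(G)>0 .
\]

Put $z_j^0=\gamma_j/|\gamma_j|$. The mean of these vectors has norm $m^{-1/2}+o(1)$, and $|w_j\cdot z_j^0|\le|w_j-w_j^0|+o(1)$. Define
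\[
z_j=\Pi_j(z_j^0-v),\qquad v=(I-Q)^{-1}\frac1m\sum_j\Pi_jz_j^0 .
\]
Then $Z$ is tangent, $\bar z=0$, $|v|\le C\Delta$ and $|z_j-z_j^0|\le C\Delta_j$. For small $\delta_0$ we also have $|z_j|\le2$. Compare the $j$th summand of $\br S_Z$ with $\chi_j\,z_j^0\cdot x$. This gives
\[
\D[\br S_Z]\ge c_0\eta-C\eta\Delta^{1/9}\ge c_0\eta/2 .
\]
Since $a\eta^{1.3}=\eta\,o_\alpha(1)$, equation \eqref{eq:Wdot} proves the claim for $Z/2$.

(iii) The derivative of $\widehat U$ is $|U|^{-1}$ times the projection of $\dot W$ on $\{Z:\bar z=0,\ \ip ZU=0\}$, and $|U|^2=1-|\mu|^2$. Take a unit $Z$ in this space. Replacing $z_j$ by $\Pi_jz_j$ does not change $\ip{\dot W}Z$. Since $\ip ZW=0$, the new tuple has mean $-\frac1m\sum_j(w_j\cdot z_j)u_j$, whose norm is at most $\sqrt{2/m}$. So \eqref{eq:Wdot} gives $|\ip{\dot W}Z|\le C(a|\zeta|/\sqrt m+a\eta)$. Finally, $a|\zeta|\le2|\dot\theta|+Ca\eta$ by \eqref{eq:mudot}.
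\end{proof}

\paragraph{Transfer to the trajectory}
The quantities above are defined for non-symmetric networks too. By Lemma~\ref{lem:sym}, the estimates hold along the actual trajectory up to additive errors $o(1)$, as long as $a$ is large and $|\beta|\le B$. We use \eqref{eq:rhodot} only when $\rho\ge\eta$. Since $m,\alpha,T$ do not depend on $d$, these errors are absorbed by the other terms below, and we omit them.

\subsection{Proof of Theorem~\ref{thm:over}}

We choose small constants in the order $\delta_1,c_2,c_1,c_*$. We then take $a_*$ large, and finally $\alpha$ large in terms of $a_0$. Note that $t_*=c_*/\kappa>1/\eta$.

At time zero, $|\mu|^2=1/m+o(1)$. Hence $0.9a_0\le A(0)\le a_0$, $\rho(0)\le|b|+1$ and $\hR(0)\le C$. Let $\mathcal T$ be the first time at which one of the conditions
\begin{equation}\label{eq:boot}
A>a_0/2,\qquad|\beta|<B,\qquad\kappa A<c_1\eta
\end{equation}
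fails, with $\mathcal T=T$ if none does. On $[0,\mathcal T]$ we have $A\eta\le c_1$, $|\dot A|\le C$ and
\begin{equation}\label{eq:omega}
\omega(A)\le C\eta\,(a_0^{-1/3}+\eta^{0.3}+c_1).
\end{equation}

\paragraph{Step 1: the linear part equilibrates.}
Let $\rho_1=2C(A\eta+A^{-s-4})$, with $C\ge1$ from \eqref{eq:rhodot}. Then $|\dot\rho_1|=O(\rho_1)$. Whenever $\rho\ge\rho_1$, for large $a_0$,
\[
\tfrac d{dt}(\rho-\rho_1)\le-cA^2(\rho-\rho_1)-\tfrac12cA^2\rho_1+O(\rho_1)\le-(\rho-\rho_1).
\]
Therefore, on $[0,\mathcal T]$,
\begin{equation}\label{eq:rho}
\rho\le(|b|+1)e^{-t}+C(A\eta+A^{-s-4}).
\end{equation}
In particular $|\beta|\le2|b|+3<B$, so the second condition in \eqref{eq:boot} cannot fail at $\mathcal T$. Substituting \eqref{eq:rho} into \eqref{eq:Adot} and \eqref{eq:J} gives
\begin{equation}\label{eq:red}
|\dot A+\Lambda'(A)-\Gamma|+|J-\Gamma|\le C\big(e^{-t}+A^{-s-5}+\omega(A)\big).
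\end{equation}
So far we have not used the sign of $\lambda$.

\paragraph{Step 2: a comparison principle.}
In the drifting setting, $-\Lambda'(A)\asymp A^{-s-1}$. By \eqref{eq:red} we can write $\dot A=h_1+h_2$, where
\[
h_1\asymp A^{-s-1},\qquad h_2=\Gamma+O(e^{-t}+\omega(A)).
\]
In particular $|\int_0^th_2|\le C(1+\eta t)$. Suppose that, for some $c'\in(0,1]$ and $t'\le\min\{\mathcal T,t_*\}$,
\begin{equation}\label{eq:hyp}
\int_0^th_2\ge c'\eta t-a_0/8\qquad\text{for all }t\le t'.
\end{equation}
We claim that $A\asymp\bA$ on $[0,t']$, where only the lower constant depends on $c'$, and that $t'<\mathcal T$.

Let $Y(t)=A(0)+\int_0^th_1$, which is nondecreasing. By \eqref{eq:hyp},
\[
\tfrac34Y+c'\eta t\le A\le C(Y+\eta t).
\]
If $s=\infty$, then $Y$ is constant and $A\asymp\bA$ follows. Otherwise, the left inequality gives $\dot Y\le CY^{-s-1}$, so $Y\le C(a_0^{s+2}+t)^{1/(s+2)}$. The right inequality gives $Y(t)\ge ct\,(Y(t)+\eta t)^{-s-1}$, so $Y+\eta t\ge ct^{1/(s+2)}$. Again $A\asymp\bA$.

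Moreover $A\ge\frac34Y>a_0/2$. Since $\kappa^{2/3}\le2\eta^{16/15}$, we also have
\begin{equation}\label{eq:kA}
\kappa\bA(t_*)\le\kappa a_0+\kappa^{2/3}+c_*\eta\le2c_*\eta .
\end{equation}
If $c_*$ is small compared with $c_1$, all of \eqref{eq:boot} holds at $t'$. This proves the claim.

For large $a_0$, condition \eqref{eq:hyp} holds with $c'=1$ up to time $\min\{\mathcal T,1/\eta\}$. Hence $\mathcal T>1/\eta$, and $A\asymp\bA$ on $[0,1/\eta]$.

\paragraph{Step 3: a window in which the neurons pick up the noise.}
Let $t_0=\eta^{-(s+2)/(s+4)}$ if $s<\infty$, and $t_0=\eta^{-1/2}$ if $s=\infty$. For finite $s$ we have $\bA(t_0)\asymp\eta^{-1/(s+4)}$. In both cases,
\begin{equation}\label{eq:t0}
e^{-t_0}\le\eta^2,\qquad\bA(t_0)^{-s-5}=\eta\,o_\alpha(1),\qquad\eta\int_0^{t_0}A=o_\alpha(1).
\end{equation}
Define $t_1$ by $\eta\int_0^{t_1}A=\delta_1$. Then $t_0<t_1<1/\eta$. Since $\bA$ is concave, $t_1\bA(t_1)\le C/\eta$. This gives $\bA(t_1)\le a_0+1+C\eta^{-1/4}$, so $a\le\eta^{-2/7}$ on $[0,t_1]$.

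We have $|W-\widehat U|\le2|\mu|\le C/a_0$ and $\int_0^t|\dot\theta|\le(t\hR(0))^{1/2}$. Also $t/m\le\eta^{0.6}$ for $t\le t_1$. So Lemma~\ref{lem:init}(iii) and \eqref{eq:rho} give
\[
\Delta(t)\le C\Big(\frac1{a_0}+\eta\int_0^tA\Big)+o_\alpha(1)\qquad\text{for }t_0\le t\le t_1 .
\]
For small $\delta_1$ and large $a_0$, this is at most $\delta_0$. Then \eqref{eq:speed} and Lemma~\ref{lem:init}(ii) show that, on $[t_0,\mathcal T]$,
\begin{equation}\label{eq:speed2}
|\dot\theta|^2\ge(1-CA^{-4})\dot A^2+cA^2\eta^2\,\mathbf 1\{t\le t_1\}.
\end{equation}
Furthermore, Lemma~\ref{lem:init}(i), \eqref{eq:red} and \eqref{eq:t0} give
\begin{equation}\label{eq:J0}
J(t_0)\ge-C\eta\,\big(a_0^{-1/9}+o_\alpha(1)\big).
\end{equation}

\paragraph{Step 4: the correlation with the noise persists.}
Differentiating $AJ=\Rl+\Lambda(A)-\hR$ gives
\[
A\dot J=\big(|\dot\theta|^2-\dot A^2\big)+\dot A\,\big(\dot A+\Lambda'(A)-J\big).
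\]
The first bracket is bounded below by \eqref{eq:speed2}. In the last bracket the leading terms cancel, by \eqref{eq:red}. Also $|\dot A|\le C(A^{-s-1}+\eta)$ on $[t_0,\mathcal T]$. On that interval we therefore have
\begin{equation}\label{eq:lyap}
\dot J\ge cA\eta^2\,\mathbf 1\{t\le t_1\}-C(A^{-s-1}+\eta)\,\frac{A^{-s-5}+\omega(A)}{A}.
\end{equation}
The first term integrates over $[t_0,t_1]$ to at least $c\delta_1\eta/2$. We call this amount $4c_2\eta$, and may assume $c_2\le1$.

Suppose that $A\asymp\bA$ on $[t_0,t]$, with $t\le\min\{\mathcal T,t_*\}$ and constants that may depend on $c_2$. We have $\bA^{-s-1}+\eta\le C\bA'$. Substituting $u=\bA$, the integral of the subtracted term in \eqref{eq:lyap} is at most
\[
C\int_{\bA(t_0)}^{\bA(t_*)}\frac{u^{-s-5}+\omega(u)}{u}\,du
\le C\Big(\bA(t_0)^{-s-5}+\eta a_0^{-1/3}+\eta^{1.3}\log\frac1\eta+\kappa\bA(t_*)\Big).
\]
By \eqref{eq:kA} and \eqref{eq:t0}, this is at most $C\eta(a_0^{-1/3}+c_*+o_\alpha(1))$. Combine it with \eqref{eq:J0}, and then use \eqref{eq:omega} and \eqref{eq:red}. With our order of constants, if $t\ge t_1$ we obtain
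\begin{equation}\label{eq:persist}
J(t)\ge3c_2\eta,\qquad\Gamma(t)\ge2c_2\eta .
\end{equation}

By Step 2, \eqref{eq:persist} holds at $t_1$. Let $t_2\le\min\{\mathcal T,t_*\}$ be maximal such that $\Gamma\ge c_2\eta$ on $[t_1,t_2]$. By \eqref{eq:omega}, $h_2\ge c_2\eta/2-Ce^{-t}$ on this interval. Since $t_1<1/\eta$, condition \eqref{eq:hyp} holds up to $t_2$ with $c'=c_2/2$. Step 2 gives $t_2<\mathcal T$ and $A\asymp\bA$ on $[0,t_2]$. So \eqref{eq:persist} holds on $[t_1,t_2]$, and continuity forces $t_2=t_*$.

We have shown that $A\asymp\bA$ on $[0,t_*]$ and that \eqref{eq:persist} holds on $[1/\eta,t_*]$.

\paragraph{Step 5: conclusion.}
By Lemma~\ref{lem:sym}, $a_j=a+o(1)\asymp\bA$. By \eqref{eq:risks} and \eqref{eq:boot},
\[
R-\hR=a\Gamma+O(\eta+a^2\kappa)=a\big(\Gamma+O(\eta/a_0+c_1\eta)\big).
\]
Together with $|\Gamma|\le C\eta$ and \eqref{eq:persist}, this proves (a).

At $t_*$ we have $A\asymp\eta/\kappa$, so $\hR-\Rl=\Lambda(A)-AJ\le C\kappa/\eta-c\eta^2/\kappa$. The first term is negligible, since $\kappa^2/\eta^3\le4\eta^{1/5}$. As $\hR$ decreases,
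\begin{equation}\label{eq:late}
\hR(t)\le\Rl-c\,\frac{\eta^2}\kappa=\Rl-c\,\frac m{m+\alpha}\qquad\text{for }t\ge t_* .
\end{equation}

It remains to bound $R(t)$ for $t\ge t_*$. If $a(t)=a_0$, then \eqref{eq:Rlow} and \eqref{eq:gap} give $\hR\ge\Rl-C(1+a_0)^2\eta$. This contradicts \eqref{eq:late}, because $\eta^2/\kappa\ge\eta^{2/5}/2$. So $a(t)>a_0$ on $[t_*,T]$, by continuity.

If $|\beta|\ge B$, then $R\ge\Rl+1$ by Lemma~\ref{lem:profile} and \eqref{eq:Rlow}. Otherwise \eqref{eq:risks} applies. Since $\Phi\ge\Lambda\ge0$, it gives $\hR\ge\Rl-Ca\eta$. Then \eqref{eq:late} forces $a\ge c\eta/\kappa$, and
\[
R-\Rl\ge c\,\frac{a^2}m\ge c\,\frac{m\alpha}{(m+\alpha)^2}.
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:opt} and Propositions~\ref{prop:risk} and~\ref{prop:feat}}

The bounds on $R(t)$ in Proposition~\ref{prop:risk} follow from \eqref{eq:risks}, the inequalities $\Lambda\le\Phi\le\Lambda+\rho^2$, the bound \eqref{eq:rho}, and $a\asymp\bA$.

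Now let $s<\infty$ and $m\le K\alpha$. Put $t^\circ=m^{1/(s+2)}/\eta$. Then
\[
\kappa t^\circ\le m^{-2/3}/\eta+\eta m^{1/3}=o_\alpha(1).
\]
So $t^\circ<t_*$ and $t^\circ/m=o_\alpha(1)$. It follows that $\bA(t^\circ)\asymp m^{1/(s+2)}$, and hence
\[
R(t^\circ)-\Rl\le Cm^{-s/(s+2)}\le C\alpha^{-4/15}.
\]
For $t\ge t_*$, Theorem~\ref{thm:over}(b) gives $R(t)-\Rl\ge c\alpha^{-1/5}$, which is larger. So $\topt<t_*$.

The lower bound in Proposition~\ref{prop:risk} now forces $\bA(\topt)\asymp m^{1/(s+2)}$ and $R(\topt)-\Rl\asymp m^{-s/(s+2)}$. In particular $\topt\le Ct^\circ$. The first term of $\bA(\topt)$ is therefore $m^{1/(s+2)}o_\alpha(1)$. So the second term satisfies $\eta\topt\asymp m^{1/(s+2)}$. This proves Theorem~\ref{thm:opt} and Proposition~\ref{prop:risk}.

For Proposition~\ref{prop:feat}, let $t\in[1/\eta,t_*]$. By \eqref{eq:rho},
\[
\rho+1/a+\sqrt\eta\le C(c_1+1/a_0)+o_\alpha(1),
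\]
which we can make smaller than any given constant. By \eqref{eq:persist} and Lemma~\ref{lem:init}(i), $\Delta\ge(2c_2/C)^9$. Hence $|W(t)-W(0)|\ge c$. If $b\ne0$, the same bound gives $|\beta-b|\le|b|/2$. Since $b\in V$, we get $|Pw_j|=|P\beta|/(\sigma_1a)+o(1)\asymp1/\bA$. \qed

\subsection{Proof of Theorems~\ref{thm:barrier} and~\ref{thm:anch}}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
By Lemma~\ref{lem:profile}, there is $a_\delta$ such that $\Lambda(a)>-\delta/2$ whenever $|a|\ge a_\delta$. By Lemma~\ref{lem:sym} and \eqref{eq:Rlow}, $|a(t_0)|<a_\delta$. Suppose that $|a(t)|=a_\delta$ at some later time. Then \eqref{eq:gap} gives
\[
R(t)\le\hR(t)+C_\delta\eta\le\hR(t_0)+C_\delta\eta\le\Rl-\delta+2C_\delta\eta .
\]
For large $\alpha$ this contradicts \eqref{eq:Rlow}. So $|a|<a_\delta$ on $[t_0,T]$, and $\max_j|a_j|\le a_\delta+1$ by Lemma~\ref{lem:sym}. The other two claims follow from \eqref{eq:gap} and the monotonicity of $\hR$.
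\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anch}]
It is enough to find constants $t_0$ and $\delta>0$ with $R(t_0)\le\Rl-\delta$. Indeed, Theorem~\ref{thm:barrier} then bounds the $a_j$ after $t_0$, and $|\dot a_j|\le C$ bounds them before. The claims on the risks follow from \eqref{eq:gap} and the monotonicity of $\hR$. For the alignment, note that
\[
R\ge\tfrac12\|y\|^2-a\E[yg_\mu]\ge\Rl-C|a|\,|P\mu| .
\]
So $R\le\Rl-c$ implies $|Pw_j|\ge c$.

\emph{Case (i).} Take $t_0=\sqrt{a_0}$. Step 1 of the proof of Theorem~\ref{thm:over} applies, with constants independent of $a_0$. Since $|\dot A|\le C$, the conditions \eqref{eq:boot} hold on $[0,t_0]$ for large $a_0$ and $\alpha$, and $a(t_0)\asymp a_0$. By \eqref{eq:risks} and \eqref{eq:rho},
\[
R(t_0)-\Rl\le-ca_0^{-s}+C\big(e^{-2\sqrt{a_0}}+a_0^{-2s-8}\big)+o_\alpha(1)\le-\tfrac12ca_0^{-s}.
\]

\emph{Case (ii).} Write $P=w_*^\top$ and $h(q)=\sum_k\sigma_k^2q^k$, which is $C^2$ on $[-1,1]$. Let
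\[
H(a,\mu)=\tfrac12\|f^*-ag_\mu\|^2=\tfrac12\big(h(1)-2ah(\mu\cdot w_*)+a^2h(|\mu|^2)\big).
\]
On a time interval of constant length, $a$ is bounded. Use \eqref{eq:vel} with $z_j=\Pi_j\nu$, and replace $\hE$ by $\E$ through Lemma~\ref{lem:dev}. Lemmas~\ref{lem:sym} and~\ref{lem:herm} then give
\[
\dot a=-\partial_aH+o_\alpha(1),\qquad\dot\mu=-(I-\mu\mu^\top)\nabla_\mu H+o_\alpha(1),\qquad R=\tfrac12\tau^2+H+o_\alpha(1).
\]
By Gr\"onwall's inequality, $(a,\mu)$ is within $o_\alpha(1)$ of the solution of the error-free system started at $(a_0,0)$. That solution has $\mu=vw_*$, where
\[
\dot a=\sum_k\sigma_k^2(1-av^k)v^k,\qquad\dot v=(1-v^2)\,a\sum_kk\sigma_k^2(1-av^k)v^{k-1}.
\]
These are the mean-field equations of \citet{mu}, who also state their convergence to $(1,1)$. We include a proof.

The solution has $a>0$ and $0<v<1$ for $t>0$. The function $H=\frac12\sum_k\sigma_k^2(av^k-1)^2$ decreases strictly away from equilibria, so $av\le C$. When $a$ is large, we therefore have $v\le1/2$ and $av^k<1$ for all $k\ge2$. Then
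\[
\tfrac12\tfrac d{dt}\big(a^2+\log(1-v^2)\big)=-\sum_k(k-1)\sigma_k^2(1-av^k)av^k\le0 .
\]
Hence $a$ is bounded, and by LaSalle's principle all limit points are equilibria.

The only equilibrium with $a=0$ or $v=0$ is $(0,0)$. It is excluded, since $H$ takes its initial value there. At an equilibrium with $a>0$ and $0<v<1$, define $k_*\in\R$ by $av^{k_*}=1$. The two equations give
\[
\sum_k(k-k_*)\sigma_k^2(1-av^k)v^k=0 .
\]
Every term is nonnegative. At least two of the $\sigma_k$ are nonzero, so some term is positive, a contradiction. The only remaining equilibrium is $(1,1)$.

Thus $H\to0$. For each $\delta>0$ there is a constant $t_0$ with $R(t_0)\le\tau^2/2+\delta/2$ for all large $\alpha$. Since $\Rl>\tau^2/2$, all claims follow.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

We use five standard facts.
\begin{enumerate}
\item[(F1)] A $k\times l$ matrix with independent standard Gaussian entries has operator norm greater than $\sqrt k+\sqrt l+u$ with probability at most $e^{-u^2/2}$ \citep{ds}.
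\item[(F2)] Under the uniform measure, a $1$-Lipschitz function on $(\mathbb S^{d-1})^m$ deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2}$ \citep{ledoux}.
\item[(F3)] Under the standard Gaussian measure, $\|F-\E F\|_{L^k}\le C\sqrt k\,\big\||\nabla F|\big\|_{L^k}$ for $k\ge2$ \citep{pisier}.
\item[(F4)] If $\E|F|^k\le\delta\,k!\,C_0^k$ for all integers $k\ge2$, then $|\D F|\le C(\sqrt{\delta u/n}+u/n)$ with probability at least $1-2e^{-u}$, where $C$ depends only on $C_0$. This is Bernstein's inequality \citep{blm}.
\item[(F5)] For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|_\op\le\|M-M'\|_\op^{1/2}$ \citep{bhatia}.
\end{enumerate}

For an integer $L\ge2$, let $\mathcal F_L$ be the class of functions $F=\psi(v_1\cdot x,\dots,v_L\cdot x,\epsilon)$ with $|v_i|\le1$. Here $\psi$ is any locally Lipschitz function with
\[
|\psi(t)|\le L(1+|t|^2),\qquad|\nabla\psi(t)|\le L(1+|t|)^L .
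\]

\begin{lemma}\label{lem:dev}
Let $\alpha$ be large in terms of $L$ and $\tau$. With high probability, all $F\in\mathcal F_L$ satisfy
\[
|\D F|\le C\big(\|F\|^{1/3}\eta+\eta^{3/2}\big),
\]
where $C$ depends only on $L$ and $\tau$. In particular $|\D F|\le C\eta$.
\end{lemma}

\begin{proof}
\emph{Reduction to a finite class.} By the Arzel\`a--Ascoli theorem, the admissible $\psi$ have finite nets in the uniform norm on every ball, of sizes independent of $d$. So for large $d$ there is a set $\mathcal F_*\subset\mathcal F_L$ of size at most $\alpha^{Cd}$ with the following property. Each $F$ has an approximant $F_*\in\mathcal F_*$ such that $|v_i-v_i^*|\le\alpha^{-L-2}$, and $|\psi-\psi_*|\le1/\alpha$ on the ball of radius $\alpha+1$. Then $\|F-F_*\|\le C/\alpha$.

Let $t_i$ and $t_i^*$ be the arguments of $\psi$ and $\psi_*$ at the $i$th sample. By (F1), with high probability and for all $F$,
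\[
\sum_i|t_i|^2\le Cn,\qquad\sum_i|t_i-t_i^*|^2\le Cn\alpha^{-2L-4}.
\]
So at most $Cn/\alpha^2\le d$ samples have $|t_i|>\alpha$ or $|t_i-t_i^*|>\alpha^{-L-1}$. On all other samples $|F-F_*|\le C/\alpha$.

Apply (F1) to each set $I$ of $d$ rows of the matrix $(X,\epsilon/\tau)$, and take a union bound over the at most $(C\alpha)^d$ such sets. This gives $\sum_{i\in I}(1+|t_i|^2+|t_i^*|^2)\le Cd\log\alpha$ for all $I$ and all $F$. Therefore $|\D(F-F_*)|\le C\alpha^{-1}\log\alpha$.

\emph{Chaining.} Let $\ell_1=\lceil\log_2\alpha\rceil$. For $1\le\ell\le\ell_1$ and large $d$, the same construction gives a $2^{-\ell}$-net $\mathcal N_\ell\subset\mathcal F_L$ in $L^2$ of size at most $e^{C\ell d}$. Put $\mathcal N_{\ell_1+1}=\mathcal F_*$ and $\mathcal N_0=\{0\}$, and add $0$ to every net.

A difference $F'$ of two elements of $\mathcal F_L$ has $\|F'\|_{L^k}\le Ck$. Hence
\[
\E|F'|^k\le\|F'\|\,\|F'\|_{L^{2k-2}}^{k-1}\le\|F'\|\,k!\,C^k .
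\]
By (F4) and a union bound, with high probability all $F'\in\mathcal N_\ell-\mathcal N_{\ell-1}$ with $\ell\le\ell_1+1$ satisfy
\[
|\D F'|\le C\big(\sqrt{\|F'\|\,\ell/\alpha}+\ell/\alpha\big).
\]
Choose $\ell_0\in[1,\ell_1]$ with $2^{-\ell_0}\asymp\|F_*\|+1/\alpha$. Join $0$ to $F_*$ through the nearest points to $F_*$ in $\mathcal N_{\ell_0},\dots,\mathcal N_{\ell_1+1}$. The link at level $\ell$ has norm at most $C2^{-\ell}$. Summing gives
\[
|\D F_*|\le C2^{-\ell_0/3}\eta+C\alpha^{-1}\log^2\alpha ,
\]
which implies the claim.
\end{proof}

The last lemma must be free of logarithmic factors. This is what allows the noise to be fitted up to a constant fraction.

\begin{lemma}\label{lem:fluct}
Let $\alpha\ge1$. With high probability, every symmetric network satisfies $\|S\|_n^2\le C\kappa$.
\end{lemma}

\begin{proof}
Regard $U$ as an $m\times d$ matrix, so that $\|U\|_\op\le2$. Write $\mu=tv$ with $t\in[0,1]$, $|v|=1$ and $Uv=0$. Then
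\[
S=S_{t,v,U}:=\frac1m\sum_j\big(\sigma(t\,v\cdot x+u_j\cdot x)-\E_G\,\sigma(t\,v\cdot x+|u_j|G)\big).
\]
Replace $t$ and $v$ by their nearest points in $1/m$-nets, and project the rows of $U$ orthogonally to the new $v$. Each row moves by at most $1/m$. On the event $\|X\|_\op\le3\sqrt n$, this changes $\|S\|_n$ by at most $C/m$. There are at most $e^{Cmd}$ pairs $(t,v)$ in the nets. Fix one, and condition on the values $v\cdot x_i$.

Let $U,U'$ have operator norm at most $2$ and annihilate $v$. Put $\delta=\|U-U'\|_\op$ and $F=S_{t,v,U}-S_{t,v,U'}$. As a function of the component of $x$ orthogonal to $v$, $F$ is centered and bounded by $C$, and
\[
|\nabla F|\le\frac{C\delta}{\sqrt m}+\frac Cm|(U-U')x| .
\]
The $L^k$ norm of $|(U-U')x|$ is at most $C\delta(\sqrt m+\sqrt k)$. By (F3),
\[
\|F\|_{L^k}\le C\min\Big\{1,\ \delta\sqrt{\frac km}+\frac{\delta k}m\Big\}\le C\sqrt{\frac{\delta k}m}.
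\]
Thus $\E\exp(mF^2/(C\delta))\le2$ conditionally on $v\cdot x$. By Markov's inequality,
\[
\|F\|_n^2\le\frac{C\delta}m\Big(1+\frac un\Big)\qquad\text{with probability at least }1-e^{-u}.
\]

The admissible $U$ have $2^{-\ell}$-nets in operator norm of size at most $e^{C\ell md}$, for $\ell\ge1$. Chain from $U=0$, where $S=0$, and take $u=C'\ell md$ at level $\ell$ with $C'$ large. A union bound over the levels and the pairs $(t,v)$ gives, with high probability,
\[
\|S\|_n\le\frac Cm+C\sum_{\ell\ge1}2^{-\ell/2}\Big(\frac1m+\frac\ell\alpha\Big)^{1/2}\le C\sqrt\kappa .\qedhere
\]
\end{proof}

\end{document}
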